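# A minimax optimal method for estimating the optimal regime in a survival context using an instrumental variable of arbitrary strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable methods for learning a treatment regime from censored data divide by the compliance score, which is usually required to stay away from zero. Under such a condition, Xia, Zhan and Zhang (2022) proved consistency for a doubly robust estimator of the optimal linear regime and left its convergence rate open. We remove the condition and determine the minimax rates of the regret and of the regime parameter. The results cover every distribution of instrument strength and account for the errors of the nuisance models. One estimator attains both rates, with no tuning parameter and no logarithmic loss. For example, suppose that the absolute compliance score is below $x$ with probability of order $x^\kappa$, the nuisance models converge at the parametric rate, and the survival probability is quadratic near its maximum. The minimax rate of the regime parameter is then $n^{-\kappa/(3\kappa+2)}$ for $\kappa>2$ and $n^{-\kappa/(2\kappa+4)}$ for $\kappa<2$. We also determine the minimax rate when the linear class is correctly specified and the sign of the compliance score is known. It is polynomially faster for $\kappa<2$.

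**Keywords:** Time-to-event data, Unmeasured confounding, Weak instrument, Optimal treatment regime, Minimax rate.

## 1 Introduction

A treatment regime maps the characteristics of a patient to a treatment. Value search methods estimate the mean outcome under each regime in a given class and maximize the estimate (Zhang et al., 2012). Jiang et al. (2017) developed this approach for the $t$-year survival probability. Without unmeasured confounding, the maximizer over linear regimes follows the cube root asymptotics of Kim and Pollard (1990). See Zhao et al. (2023) for censored outcomes and Cheng and Yang (2024) for the limit distribution.

When some confounders are unobserved, a binary instrumental variable (IV) can identify the value of a regime (Wang and Tchetgen Tchetgen, 2018; Cui and Tchetgen Tchetgen, 2021). The formula divides by the compliance score $\delta(L)$, the effect of the instrument on treatment at covariate value $L$. Athey and Wager (2021) proved root-$n$ regret bounds that cover strong instruments.

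Xia et al. (2022) brought the IV approach to survival data. Their Theorem 3.2 bounds the error of a doubly robust estimator at a fixed regime. Their Theorem 3.4 gives uniform consistency and consistency of the estimated regime parameter. Both assume Donsker nuisance models and a fitted compliance score bounded away from zero. Their discussion leaves the rate of the regime parameter open and suggests that it may be $n^{-1/3}$. A later version of their paper allows covariate-dependent censoring, and Kundu et al. (2026) treat censored recurrent events with instrumented difference-in-differences.

An instrument may, however, have almost no effect in part of the population. Lin and Syrgkanis (2026) study policy improvement with weak instruments. The related problem of small propensity scores has been studied for a single average effect by Khan and Tamer (2010) and, with estimated nuisance models, by Dorn (2025). To our knowledge, the minimax rate for the optimal regime under varying instrument strength and nuisance error has not been determined.

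The article makes three contributions. Firstly, we construct a doubly robust estimator that needs neither a lower bound on the compliance score nor a Donsker condition. We bound its error uniformly over regimes and show that its regret is minimax optimal, including the dependence on dimension. Secondly, we determine the minimax rate of the regime parameter. The same estimator attains it without knowing the instrument strength, the nuisance errors or the curvature of the value. Thirdly, we determine the rate under a correctly specified class, and find that a weak instrument makes misspecification costly even when the nuisance models are accurate.

Optimality is meant in the structure-agnostic sense of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024): nothing is assumed about the nuisance fits beyond their accuracy. The lower bounds use random sign mixtures, as in Robins et al. (2009). Describing a minimax rate by a modulus of continuity goes back to Donoho and Liu (1991).

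Section 2 gives the framework and the estimator, and Section 3 states the theorems. Section 4 evaluates the rates in two examples, and Section 5 discusses their scope. All proofs are in Section S1.

## 2 Methodology

Let $L\in\mathbb R^p$ be the covariates, $Z\in\{0,1\}$ the instrument, $A\in\{0,1\}$ the treatment and $U$ an unmeasured confounder. Let $T$ and $C$ be the survival and censoring times. We observe $n\ge p\ge1$ independent copies of $(L,Z,A,\tilde T,\Delta)$, where $\tilde T=T\wedge C$ and $\Delta=1\{T\le C\}$. Put $N(s)=1\{\tilde T\le s,\Delta=1\}$ and $Y(s)=1\{\tilde T\ge s\}$.

The potential survival time under treatment $a$ is $T^*(a)$. For a fixed $t$, write
$$\theta_a(L)=P\{T^*(a)>t\mid L\},\qquad \tau=\theta_1-\theta_0 .$$
The regimes are $d_\eta(L)=1\{\tilde L^T\eta\ge0\}$, where $\tilde L=(1,L^T)^T$ and $\eta=(\eta_0,\dots,\eta_p)^T$ is a unit vector. Their potential survival probability and regret are
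$$S^*(t;\eta)=E\,\theta_{d_\eta(L)}(L),\qquad \mathrm{Reg}(\eta)=\sup_{\eta'}S^*(t;\eta')-S^*(t;\eta).$$
We use $\|\cdot\|$ for the Euclidean norm of a vector and the $L^2$ norm of a scalar random variable. The sample mean is $\mathbb P_n$, and $\asymp$ denotes equality up to constant factors.

### 2.1 Potential survival probability with unmeasured confounding

The nuisance functions are
$$f(z|L)=P(Z=z\mid L),\qquad \pi_{za}(L)=P(A=a\mid Z=z,L),$$
$$S_T(s)=P(T>s\mid Z,A,L),\qquad S_C(s)=P(C\ge s\mid Z,A,L).$$
They determine $\delta=\pi_{11}-\pi_{01}$ and $\mu_{za}(L)=P(A=a,T>t\mid Z=z,L)$.

**Assumption 1** (Uninformative censoring). $T\perp C\mid Z,A,L$, and $S_T$ has a hazard $\lambda_T$ that is integrable on $[0,t]$.

**Assumption 2** (Valid IV). $T=T^*(A)$, $\;T^*(a)\perp(Z,A)\mid L,U$, $\;Z\perp U\mid L$, and $0<f(1|L)<1$.

**Assumption 3** (Independent compliance type). $P(A=1\mid Z=1,L,U)-P(A=1\mid Z=0,L,U)=\delta(L)$.

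There is no relevance assumption: $\delta$ may change sign, vanish, or depend on $n$. By Assumption 2,
$$\mu_{za}=E\big[P(A=a\mid Z=z,L,U)\,P\{T^*(a)>t\mid L,U\}\mid L\big].$$
Assumption 3 then gives the identity of Cui and Tchetgen Tchetgen (2021),
$$(2a-1)(\mu_{1a}-\mu_{0a})=\delta\,\theta_a. \tag{1}$$

### 2.2 Doubly robust estimator of the potential survival probability

Let $\hat f,\hat\pi,\hat S_T,\hat S_C$ be fitted on an independent sample, where $\hat S_T$ has an integrable hazard $\hat\lambda_T$. We condition on that sample throughout. The fits determine $\hat\delta$ and $\hat\mu_{za}$. Let $\hat\theta_a$ be the projection of $(2a-1)(\hat\mu_{1a}-\hat\mu_{0a})/\hat\delta$ onto $[0,1]$. Define
$$\hat W=\hat S_T(t)\left\{1-\int_0^t\frac{dN(s)-Y(s)\hat\lambda_T(s)\,ds}{\hat S_T(s)\hat S_C(s)}\right\},$$
$$R_a=\frac{(2a-1)(2Z-1)}{\hat\delta(L)\hat f(Z|L)}\Big[1\{A=a\}(\hat W-\hat\theta_a)-(\hat\mu_{0a}-\hat\theta_a\hat\pi_{0a})\Big].$$
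Where $\hat\delta=0$, set $\hat\theta_a=1/2$ and $R_a=0$.

The correction $R_a$ is the score of Wang and Tchetgen Tchetgen (2018), applied to the doubly robust censoring transformation of Rubin and van der Laan (2007). The new step is the way the corrections are combined.

Rank the subjects by increasing $|\hat\delta(L_i)|$, breaking ties by index. For $j\ge0$, let block $G_j$ contain the subjects with rank in $[2^j,2^{j+1})$. The corrections in $G_j$ estimate a sum of at most $2^j$ differences $\theta_a-\hat\theta_a$, each lying in $[-1,1]$. A much larger total shows that they are unreliable. We therefore set
$$\chi_j=1\Big\{\sup_\eta\Big|\sum_{i\in G_j}R_{i,d_\eta(L_i)}\Big|\le3\cdot2^j\Big\}$$
and define
$$\hat S^*(t;\eta)=\frac1n\sum_j\sum_{i\in G_j}\big\{\hat\theta_{d_\eta(L_i)}(L_i)+\chi_jR_{i,d_\eta(L_i)}\big\},\qquad \hat\eta\in\arg\max_\eta\hat S^*(t;\eta).$$
Comparing estimates with a known bound at each scale is in the spirit of Lepski (1990).

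### 2.3 Computational aspect

There are at most $1+\log_2n$ blocks, and each $\chi_j$ requires two value searches within its block. The final step is an ordinary value search. Its criterion takes finitely many values, so a maximizer exists.

A separate training sample can be avoided by cross-fitting with a fixed number of equal folds and averaging the criteria. The proofs bound the error of the criterion, so they apply fold by fold.

## 3 Asymptotic properties

We measure the nuisance errors by three functions of $L$:
$$e_\delta=\tfrac12|\hat\delta-\delta|,\qquad e_w=|\hat f(1|L)-f(1|L)|\vee\max_{z,a}\sup_{s\le t}|\hat S_C(s)-S_C(s)|,$$
and $e_y$, the larger over $z$ of the total variation distances between the fitted and true laws of $(A,T\wedge t)$ given $(Z=z,L)$. All three lie in $[0,1]$, and $e_\delta\le e_y$.

**Condition 1.** For a constant $c\in(0,1/2]$, $\hat f\ge c$ and $\hat S_C(t)\ge c$. Moreover, $\|e_k\|\le\epsilon_k\le1$ for $k\in\{w,\delta,y\}$, where $\epsilon_\delta\le\epsilon_y$.

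**Condition 2.** $P\{|\delta(L)|\le x\}\le F(x)$ for all $x$, where $F$ is a distribution function on $[0,1]$.

Condition 2 is no restriction, since $F$ may be the actual distribution of $|\delta(L)|$. The estimator uses none of $c$, $F$ and the $\epsilon_k$.

The rates are governed by one function. For $x\in[0,1]$ and $e=(e_0,e_w,e_\delta,e_y)$, let
$$b_0=\frac{e_0}{x},\qquad b_w=\frac{e_we_y}{x},\qquad b_\delta=\frac{e_\delta}{x}\Big(1\wedge\frac{e_y}{x}\Big),\qquad b(x,e)=b_0+b_w+b_\delta .$$
Every ratio with denominator $x=0$ is read as $\infty$. The coordinate $e_0$ represents sampling error, and its level is $\epsilon_0=\sqrt{p/n}$.

A random triple $(X,e,I)$, on any probability space, is *$r$-admissible* if

- $X\sim F$, $\;I\in\{0,1\}$ and $EI\le r$;
- $e_0\ge0$, $\;0\le e_w\le1$ and $0\le e_\delta\le e_y\le1$;
- $\|e_k\|\le\epsilon_k$ for all four coordinates.

Define
$$\omega(r)=\sup\big\{E[I\{1\wedge b(X,e)\}]:(X,e,I)\text{ is }r\text{-admissible}\big\}.$$
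Thus $\omega(r)$ is the largest error that can accumulate on a fraction $r$ of the population when no subject contributes more than one.

We write $V\lesssim_p v$ if $P(V>Kv)\to0$ as $K\to\infty$, uniformly over $n$, $F$, the $\epsilon_k$, and all laws and fits satisfying the stated conditions.

**Theorem 3.1.** *Under Assumptions 1–3 and Conditions 1–2, and uniformly also in $p$,*
$$\sup_\eta|\hat S^*(t;\eta)-S^*(t;\eta)|\lesssim_p\omega(1),\qquad \mathrm{Reg}(\hat\eta)\lesssim_p\omega(1).$$

For every $x>0$, the Cauchy–Schwarz inequality gives
$$\omega(1)\le F(x)+(\epsilon_0+\epsilon_w\epsilon_y)/x+\epsilon_\delta\epsilon_y/x^2 .$$
For a fixed law, uniform consistency therefore needs only $\delta(L)\ne0$ almost surely and the doubly robust condition $(\epsilon_w+\epsilon_\delta)\epsilon_y\to0$.

To estimate a maximizer $\eta^{opt}$ of $S^*(t;\cdot)$, we add two conditions with constants $c_0\in(0,1]$ and $\alpha>1$. In results that use them, constants may depend on $c_0$, $\alpha$ and $p$. Let $\mathcal S_r=\{l:|\tilde l^T\eta^{opt}|\le r\|\tilde l\|\}$.

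**Condition 3.** $P(L\in\mathcal S_r)\le r/c_0$ and $P\{d_\eta(L)\ne d_{\eta^{opt}}(L)\}\ge c_0\|\eta-\eta^{opt}\|$ for all $r>0$ and $\eta$.

**Condition 4.** $\mathrm{Reg}(\eta)\ge c_0\|\eta-\eta^{opt}\|^\alpha$ for all $\eta$.

The usual cube root setting has $\alpha=2$. By Lemma S2 below, there is a unique $r_n\in(0,1]$ with
$$\omega(r_n)=r_n^\alpha .$$

**Theorem 3.2.** *Under Assumptions 1–3 and Conditions 1–4,*
$$\|\hat\eta-\eta^{opt}\|\lesssim_pr_n,\qquad \mathrm{Reg}(\hat\eta)\lesssim_pr_n^\alpha .$$

The next two theorems show that these rates cannot be improved. Let $\mathcal P$ be the set of pairs of a law and a nuisance fit satisfying Assumptions 1–3 and Conditions 1–2. An estimator $\tilde\eta$ may use the data, the fit, $F$, the $\epsilon_k$ and the law of $L$. For the lower bounds we assume
$$F(1/4)=1,\qquad \epsilon_y\ge\sqrt{p/n}. \tag{2}$$
The first part is a normalization, since replacing $F(x)$ by $F(4x)$ changes $\omega$ by a factor of at most 16. The second excludes a guarantee better than the parametric rate for the outcome fit.

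**Theorem 3.3.** *There is a universal constant $k_0>0$ such that, under (2),*
$$\inf_{\tilde\eta}\sup_{\mathcal P}P\{\mathrm{Reg}(\tilde\eta)\ge k_0\,\omega(1)\}\ge1/4 .$$

**Theorem 3.4.** *There are $c_0,k_0>0$, depending only on $(p,\alpha)$, with the following property. Let $\mathcal P_\alpha$ be the part of $\mathcal P$ satisfying Conditions 3–4. Under (2),*
$$\inf_{\tilde\eta}\sup_{\mathcal P_\alpha}P\big\{\|\tilde\eta-\eta^{opt}\|\ge k_0r_n\ \text{ and }\ \mathrm{Reg}(\tilde\eta)\ge k_0r_n^\alpha\big\}\ge1/4 .$$

Both lower bounds remain true if $\delta\ge0$ is known and censoring is independent of all other variables.

So far $d_{\eta^{opt}}$ is only the best linear regime. The following condition makes it the best of all regimes. Together with Condition 3, it implies Condition 4 with a smaller constant.

**Condition 4\*.** $\delta\ge0$ and $\{2d_{\eta^{opt}}(L)-1\}\tau(L)\ge c_0\{|\tilde L^T\eta^{opt}|/\|\tilde L\|\}^{\alpha-1}$ almost surely.

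In this case, as Cui and Tchetgen Tchetgen (2021) observed, identification does not require division by $\delta$. With $\hat\mu_{z+}=\hat\mu_{z0}+\hat\mu_{z1}$, let $\hat\eta_I$ maximize $\mathbb P_n\{d_\eta(L)\hat\Psi\}$, where
$$\hat\Psi=\hat\mu_{1+}-\hat\mu_{0+}+(2Z-1)(\hat W-\hat\mu_{Z+})/\hat f(Z|L).$$
Put $q(r)=\inf\{x\ge 0:F(x)\ge r\}$ and
$$\zeta(r)=\sqrt{r/n}+(\epsilon_w\wedge\sqrt r)(\epsilon_y\wedge\sqrt r),\qquad r_n^*=1\wedge\inf\{r\in(0,1]:q(r)r^\alpha\ge\zeta(r)\}.$$

**Theorem 3.5.** *Let $\mathcal P^*_\alpha$ be the part of $\mathcal P$ satisfying Conditions 3 and 4\*. On this class, $\|\hat\eta_I-\eta^{opt}\|\lesssim_pr_n^*$. Conversely, there are $c_0,k_0>0$, depending only on $(p,\alpha)$, such that under (2),*
$$\inf_{\tilde\eta}\sup_{\mathcal P^*_\alpha}P\{\|\tilde\eta-\eta^{opt}\|\ge k_0r_n^*\}\ge1/4 .$$

## 4 Examples

We take $p$ fixed and $\alpha=2$. The calculations are at the end of Section S1.

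**Example 4.1** (Uniform strength). Suppose $|\delta|\ge x>0$, so that $F$ is the point mass at $x$. For $r\le1$,
$$\omega(r)\asymp r\wedge\frac{\zeta(r)+\epsilon_\delta\{\sqrt r\wedge(\epsilon_y/x)\}}{x}. \tag{3}$$
For constant $x$, we obtain $\omega(1)\asymp n^{-1/2}+(\epsilon_w+\epsilon_\delta)\epsilon_y$. This is the product form in Theorem 3.2 of Xia et al. (2022), now uniform over regimes.

If $\epsilon_w,\epsilon_\delta\le n^{-1/2}$, then $r_n\asymp1\wedge(nx^2)^{-1/3}$, even with an inconsistent survival model. This establishes the suggested cube root rate for a strong instrument and shows that it is optimal.

If $x$ is constant and all three errors equal $\epsilon$, then $r_n\asymp n^{-1/3}+\epsilon$. The familiar accuracy $n^{-1/4}$ thus suffices for root-$n$ regret but not for the cube root rate.

**Example 4.2** (Vanishing compliance). Let $F(x)=1\wedge(4x)^\kappa$. The case $\kappa=1$ describes a compliance score with a bounded positive density at zero. Suppose $\epsilon_w=O(n^{-1/2})$, as in a randomized trial with independent censoring. The minimax rates are as follows, with $\epsilon_*=\epsilon_\delta\epsilon_y^{(\kappa-2)/(\kappa+2)}$.

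| | $0<\kappa<2$ | $\kappa>2$ |
|---|---|---|
| $\omega(1)$ | $(n^{-1/2}+\epsilon_\delta)^{2\kappa/(\kappa+2)}$ | $n^{-1/2}+\epsilon_*$ |
| $r_n$ | $(n^{-1/2}+\epsilon_\delta)^{\kappa/(\kappa+2)}$ | $n^{-\kappa/(3\kappa+2)}+\min\{\epsilon_\delta^{2\kappa/(3\kappa+2)},\sqrt{\epsilon_*}\}$ |
| $r_n^*$ | $n^{-\kappa/(3\kappa+2)}$ | $n^{-\kappa/(3\kappa+2)}$ |

The cube root rate is unattainable for every finite $\kappa$. Two further changes occur below $\kappa=2$. The accuracy $\epsilon_y$ of the outcome model stops affecting the rates, and correct specification of the regime class matters even with parametric nuisance rates. At $\kappa=1$, correct specification improves $n^{-1/6}$ to $n^{-1/5}$.

## 5 Discussion

The function $\omega$ determines both the minimax regret and the minimax rate of the regime parameter. A blockwise check on the doubly robust corrections attains both without tuning.

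The lower bounds concern nuisance fits known only through their accuracy. Additional smoothness, or a model that extrapolates the treatment effect into the region of weak compliance, may allow faster rates. The dependence on $p$ is sharp in Theorems 3.1 and 3.3 but is not tracked in the other three. We have not derived limit distributions or studied finite sample performance by simulation.

## S1 Proofs of the main results

The letter $K$ denotes a constant that may change from line to line. We use two standard facts.

First, half-spaces have VC dimension $p+1$. Symmetrization, chaining and the VC covering bound (van der Vaart and Wellner, 1996, Sections 2.2, 2.3, 2.6 and Theorem 2.14.1) give, with universal $K$,
$$E\sup_\eta\Big|\sum_i\xi_id_\eta(l_i)\Big|^2\le Kp\sum_iE\xi_i^2,\qquad E\sup_\eta|(\mathbb P_n-E)\{\xi d_\eta(L)\}|^2\le\frac{Kp\,E\xi^2}{n}. \tag{4}$$
In the first bound the $l_i$ are fixed and the $\xi_i$ are independent and centered. In the second, the pairs $(\xi_i,L_i)$ are i.i.d.

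Second, Daniels' inequality states that the empirical distribution function $H_n$ of a sample from $H$ satisfies $P(H_n\le MH\text{ everywhere})\ge1-1/M$ for $M\ge1$ (Shorack and Wellner, 1986, Section 9.1).

### S1.1 Upper bounds

Write $e(L)=(0,e_w,e_\delta,e_y)$ for the actual nuisance errors.

**Lemma S1.** *Where $X=|\hat\delta(L)|>0$,*
$$|R_a|\le K/X,\qquad |\hat\theta_a+E(R_a\mid L)-\theta_a|\le Kb\{X,e(L)\}.$$
*Also $|\hat\Psi|\le K$ and $|E(\hat\Psi\mid L)-\delta\tau|\le Ke_we_y$. Here $K$ depends only on $c$.*

**Proof.** Since $\int_0^t\hat S_T(t)\hat\lambda_T(s)/\hat S_T(s)\,ds\le1$, we have $|\hat W|\le1+2/c$. This gives the bounds on $|R_a|$ and $|\hat\Psi|$.

Let $\rho_{za}=E[1\{A=a\}\hat W\mid Z=z,L]-\mu_{za}$. Assumption 1 and the identity $(S_T/\hat S_T)'=-(S_T/\hat S_T)(\lambda_T-\hat\lambda_T)$ give
$$\rho_{za}=\int_0^t\frac{\hat S_T(t)}{\hat S_T(s)}\Big\{1-\frac{S_C(s)}{\hat S_C(s)}\Big\}\pi_{za}S_T(s)\{\lambda_T(s)-\hat\lambda_T(s)\}\,ds .$$
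Decompose
$$\pi S_T(\lambda_T-\hat\lambda_T)=(\pi S_T\lambda_T-\hat\pi\hat S_T\hat\lambda_T)+\hat\lambda_T(\hat\pi\hat S_T-\pi S_T).$$
The first term has $L^1[0,t]$ norm at most $2e_y$, and $|\hat\pi\hat S_T-\pi S_T|\le e_y$. Hence $|\rho_{za}|\le3e_we_y/c$.

By (1), $|\hat\theta_a-\theta_a|\le1\wedge(4e_y/X)$. Put $v_z=\mu_{za}-\hat\theta_a\pi_{za}-(\hat\mu_{0a}-\hat\theta_a\hat\pi_{0a})$. Then $|v_0|\le2e_y$ and
$$(2a-1)(v_1-v_0)=\delta(\theta_a-\hat\theta_a).$$
As $|\delta|\le X+2e_y$, it follows that $|v_1|\le8e_y$. Now
$$E(R_a\mid L)=\frac{2a-1}{\hat\delta}\sum_z(2z-1)\frac{f(z|L)}{\hat f(z|L)}(v_z+\rho_{za}),$$
which differs from $(\delta/\hat\delta)(\theta_a-\hat\theta_a)$ by at most $Ke_we_y/X$. The remaining bias is $(1-\delta/\hat\delta)(\hat\theta_a-\theta_a)$, which is at most $8b_\delta$ in absolute value.

Finally, (1) gives $\mu_{1+}-\mu_{0+}=\delta\tau$, so
$$E(\hat\Psi\mid L)-\delta\tau=\sum_z(2z-1)\big\{(f/\hat f-1)(\mu_{z+}-\hat\mu_{z+})+(f/\hat f)(\rho_{z0}+\rho_{z1})\big\}.$$
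This is at most $Ke_we_y$ in absolute value. ∎

The function $b$ is nonincreasing in $x$. For $0<s\le1$ it satisfies
$$b(x,se)\ge s^2b(x,e),\qquad b(sx,e)\le s^{-2}b(x,e). \tag{5}$$
We write $\omega_F$ when the distribution needs to be displayed. The definition of $\omega$ also makes sense for levels $\epsilon_k>1$.

**Lemma S2.**

1. *$\omega(r)$ is nondecreasing, $\omega(r)/r$ is nonincreasing, and $r\wedge(\epsilon_0\sqrt r)\le\omega(r)\le r$ for $r\le1$.*
2. *Multiplying the levels $\epsilon_k$ by $M\ge1$ multiplies $\omega$ by at most $M^2$.*
3. *If $F'\le MF$ with $M\ge1$, then $\omega_{F'}\le M\omega_F$.*
4. *If $\hat F$ is the distribution of $|\hat\delta(L)|$, then $\omega_{\hat F}\le20\,\omega_F$.*

**Proof.** In part 1, the statement about the ratio follows by multiplying $I$ by an independent Bernoulli variable. For the lower bound take $EI=r$ and $e_0=\epsilon_0I/\sqrt r$. Part 2 follows from (5).

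For part 3, take a triple admissible for $F'$. Keep it with probability $1/M$, and otherwise replace it by $(1,0,0)$. The distribution function of the new $X$ is at most $F$, so it can be coupled with a variable of law $F$ that is no larger. This replacement does not decrease $b$.

For part 4, couple a triple $(X,e',I)$ admissible for $\hat F$ with $L$ so that $X=|\hat\delta(L)|$. If $|\hat\delta|\ge|\delta|/2$, then $b(X,e')\le4b(|\delta|,e')$. Otherwise $e_y\ge e_\delta>|\delta|/4$, so $b\{|\delta|,e(L)\}\ge1/16$. In both cases
$$1\wedge b(X,e')\le4\{1\wedge b(|\delta|,e')\}+16[1\wedge b\{|\delta|,e(L)\}].$$
Multiply by $I$, take expectations, and apply part 3 with $M=1$. ∎

By part 1, $\omega(r)/r^\alpha$ is continuous and strictly decreasing. It is at least one at $r=\epsilon_0^2$ and at most one at $r=1$. Thus $r_n$ exists, is unique, and satisfies $r_n\ge\epsilon_0^2$. It also follows that
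$$\omega(r)\vee(\epsilon_0\sqrt r)\le r\,r_n^{\alpha-1}\qquad(r\ge r_n). \tag{6}$$

The modulus caps each error at one, whereas the errors of the corrections are not capped. The next lemma removes the cap once the weakest subjects are set aside.

**Lemma S3.** *Suppose $\omega(m)<m$. If $(X,e,I)$ is $r$-admissible and $F(X)\ge m$ whenever $I=1$, then*
$$E\{I\,b(X,e)\}\le\omega(r)+\omega(m).$$

**Proof.** We may assume $m\le1$. We have $F(0)<m$, since otherwise $\omega(m)=m$. Thus $X\ge q(m)>0$ on $\{I=1\}$, and $Ib$ is integrable. The part of the expectation where $b\le1$ is at most $\omega(r)$.

Let $B=E[Ib\,1\{b>1\}]$ and suppose $B>0$. Draw $(X',e')$ from the law of $(X,e)$ reweighted by $Ib\,1\{b>1\}/B$. Independently, draw $X''\sim F$ and an indicator $I''\le1\{X''\le q(m)\}$ with $EI''=B\wedge m$. Set
$$e''=I''e'/\sqrt{b(X',e')} .$$
The pointwise constraints on $e$ are preserved, and
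$$E(e_k'')^2=\frac{B\wedge m}{B}\,E[I\,1\{b>1\}e_k^2]\le\epsilon_k^2 .$$
So $(X'',e'',I'')$ is $m$-admissible. On $\{I''=1\}$ we have $X''\le X'$, and (5) gives $b(X'',e'')\ge1$. Therefore $B\wedge m\le\omega(m)<m$, which forces $B\le\omega(m)$. ∎

Fix a large $M$. Let $F_n$ be the empirical distribution of $X_i=|\hat\delta(L_i)|$. Let $\omega_n$ be the modulus for $F_n$ with levels $(\epsilon_0,M\epsilon_w,M\epsilon_\delta,M\epsilon_y)$. Define the event
$$\mathcal E=\{F_n\le M\hat F,\ \ \mathbb P_ne_k^2\le M^2\epsilon_k^2\text{ for }k=w,\delta,y\},$$
which depends only on the covariates. The inequalities of Daniels and Markov give $P(\mathcal E)\ge1-4/M$. By Lemma S2,
$$\omega_n\le20M^3\omega\quad\text{on }\mathcal E. \tag{7}$$
For a set $B$ of subjects, put
$$D_B(\eta)=\frac1n\sum_{i\in B}\big\{\hat\theta_{d_\eta(L_i)}(L_i)+R_{i,d_\eta(L_i)}-\theta_{d_\eta(L_i)}(L_i)\big\}.$$

**Lemma S4.** *Condition on covariates in $\mathcal E$. Let $m>0$ satisfy $\omega_n(m)\le m/M$, and let $H$ be the union of the blocks with $2^j\ge nm$. If $M$ exceeds a constant depending only on $c$, then the following hold, with $K$ depending only on $c$.*

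*(a) $E\sup_\eta|D_B(\eta)|\le K\omega_n(r)$ whenever $B\subset H$, $|B|\le nr$ and $r\ge m$.*

*(b) With probability at least $1-K/M^2$,*
$$\sup_\eta|\hat S^*(t;\eta)-\mathbb P_n\theta_{d_\eta}-D_H(\eta)|\le8m .$$

**Proof.** Every $i\in H$ has $F_n(X_i)\ge m$, and hence $X_i>0$. Apply Lemma S3 to a uniformly chosen subject, with $I=1\{i\in B\}$ and with $e_0$ proportional to $I/X_i$ and of norm $\epsilon_0$. This gives
$$\sum_{i\in B}b\{X_i,e(L_i)\}+\Big(p\sum_{i\in B}X_i^{-2}\Big)^{1/2}\le2n\,\omega_n(r). \tag{8}$$
By Lemma S1, the first term bounds the mean of $nD_B(\eta)$ up to a constant. By Lemma S1 and (4), the second bounds the $L^2$ norm of the supremum of its centered part. This proves (a).

For (b), let $j_0$ index the first block in $H$, if there is one. For $j\ge j_0$, use (8) with $B=G_j$ and $r=2^j/n$. Its right side is at most $2^{j+1}/M$, by Lemma S2(1). For large $M$, Lemma S1 and $|\hat\theta_a-\theta_a|\le1$ then give
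$$\sup_\eta\Big|E\sum_{i\in G_j}R_{i,d_\eta(L_i)}\Big|\le2\cdot2^j .$$
So $\chi_j=0$ requires the centered sum to exceed $2^j$ in absolute value for some $\eta$. Because the subjects are ranked,
$$p\sum_{i\in G_j}X_i^{-2}\le2^{j-j_0}\,p\sum_{i\in G_{j_0}}X_i^{-2}\le4\cdot2^{j+j_0}/M^2 .$$
By (4) and Markov's inequality, $P(\chi_j=0)\le K2^{j_0-j}/M^2$. Summing over $j$, every block in $H$ keeps its corrections with probability at least $1-K/M^2$.

Whatever the value of $\chi_j$, a block outside $H$ contributes at most $4\cdot2^j/n$ to $|\hat S^*-\mathbb P_n\theta_{d_\eta}|$. The sum over $2^j<nm$ is at most $8m$. ∎

**Proof of Theorem 3.1.** Apply Lemma S4 with $m=M\omega_n(1)$. If $m>1$, then $H$ is empty. Otherwise part (a) applies with $B=H$ and $r=1$. Together with (b) and (7), and since $M$ is arbitrary, this gives
$$\sup_\eta|\hat S^*(t;\eta)-\mathbb P_n\theta_{d_\eta}|\lesssim_p\omega(1).$$
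By (4), $\sup_\eta|(\mathbb P_n-E)\theta_{d_\eta}|\lesssim_p\epsilon_0\le\omega(1)$. The regret is at most twice the uniform error. No constant depends on $p$. ∎

**Proof of Theorem 3.2.** Take $m=20M^4r_n^\alpha$. If $m>r_n$, then $r_n$ is bounded below by a constant depending only on $(M,\alpha)$, and the bounds are trivial. Otherwise (7) gives $\omega_n(m)\le m/M$ on $\mathcal E$.

Let $\mathcal E'$ be the part of $\mathcal E$ on which $\mathbb P_n1\{L\in\mathcal S_r\}\le Mr/c_0$ for all $r$. Daniels' inequality gives $P(\mathcal E')\ge1-5/M$. Put
$$G(\eta)=D_H(\eta)+(\mathbb P_n-E)\theta_{d_\eta},\qquad \Omega(r)=\sup_{\|\eta-\eta^{opt}\|\le r}|G(\eta)-G(\eta^{opt})| .$$
The regimes in this supremum agree with $d_{\eta^{opt}}$ outside $\mathcal S_r$. Apply Lemma S4(a) to $B=\{i\in H:L_i\in\mathcal S_r\}$, and apply (4) to $\xi=\tau1_{\mathcal S_r}$. With (6) and (7), we obtain for $r\ge r_n$
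$$E\{1_{\mathcal E'}\Omega(r)\}\le K_M\{\omega(Mr/c_0)+\epsilon_0\sqrt r\}\le K_M\,r\,r_n^{\alpha-1}, \tag{9}$$
where $K_M$ may depend on $M$.

Work on the intersection of $\mathcal E'$ with the event in Lemma S4(b). There the definition of $\hat\eta$ gives
$$c_0\|\hat\eta-\eta^{opt}\|^\alpha\le\mathrm{Reg}(\hat\eta)\le\Omega(\|\hat\eta-\eta^{opt}\|)+16m. \tag{10}$$
By (9), (10) and Markov's inequality, the part of this event where $2^kr_n<\|\hat\eta-\eta^{opt}\|\le2^{k+1}r_n$ has probability at most $K_M2^{k(1-\alpha)}$, for $k\ge0$. These bounds are summable. Choosing first $M$ and then the starting index $k$ large proves the first claim. The second follows from the first, (9) and (10). ∎

### S1.2 Lower bounds

We use the following family of laws. Let $U\in\{-1,1\}$. Let $T^*(1)$ be uniform on $(t,2t]$ if $U=1$ and uniform on $[0,t]$ if $U=-1$. Let $T^*(0)$ be uniform on $[0,2t]$, and let $C$ have any fixed law with $P(C\ge t)\ge c$. These three draws use independent randomness.

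Given functions $(\phi,\delta,\tau,\beta)$ of $L$, take $Z\perp U\mid L$ and
$$P(Z=1\mid L)=\frac{1+\phi}2,\qquad P(U=u\mid L)=\frac12+u\tau,$$
$$P(A=1,U=u\mid Z=z,L)=\frac18+u\beta+z\delta\Big(\frac12+u\tau\Big).$$
These are valid probabilities if $|\phi|<1$, $0\le\delta\le5/8$, $|\tau|\le1/16$ and $|\beta|\le1/32$. Assumptions 1–3 hold, with compliance score $\delta$, $\theta_0=1/2$ and $\theta_1=1/2+\tau$. The observed data are a fixed randomization of $(L,Z,A,AU)$.

**Lemma S5.** *Assume (2) and put $c_1=1/64$. Let $V$ be a function of $L$ that is uniform on an interval of length one. Let $X,e,\tau^0$ be functions of $V$, with $(X,e,1)$ 1-admissible and $|\tau^0|\le1/32$. Take as the fit the nuisance functions of the law $P^0$ with parameters $(0,2X,\tau^0,0)$. Fix $k\in\{0,w,\delta\}$ and an integer $\nu\ge2n^2$.*

*For each function $g$ of $V$ with $|g|\le c_1^2\{1\wedge b_k(X,e)\}$, there is a finite family of laws which, with this fit, belong to $\mathcal P$ and have the following properties.*

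*(a) Each law has $\tau=\tau^0+g+h$, where $h$ vanishes wherever $g$ does and $|\int_Jh|\le2/\nu$ for every interval $J$ of values of $V$. If $k\ne\delta$, then $h=0$.*

*(b) Let $Q_g$ be the law of the sample averaged over the family. Then $\mathrm{TV}(Q_g,Q_{g'})\le1/4$ if $k\ne0$, or if $k=0$ and $E\{X^2(g-g')^2\}\le4c_1^4/n$.*

**Proof.** For a law with parameters $(\phi,\delta,\tau,\beta)$, the errors of the fit are
$$e_w'=|\phi|/2,\qquad e_\delta'=|\delta-2X|/2,\qquad e_y'\le|\beta|+|\delta-2X|+|\delta\tau-2X\tau^0| .$$
In each case below, parameters not mentioned keep their values under $P^0$. All parameters stay in the valid range, and $\delta\ge X$, so Condition 2 holds.

*Case $k=0$.* Take the single law with $\tau=\tau^0+g$. Then $e_y'\le2X|g|\le e_0$, so Condition 1 follows from (2). For one observation, the $\chi^2$ divergence between the laws for $g$ and $g'$ is at most $32E\{X^2(g-g')^2\}$. Pinsker's inequality gives (b).

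In the other two cases we define a conditional law for each sign $\sigma=\pm1$. We set $v=0$ where $\gamma=0$.

*Case $k=w$.* Put $\gamma=c_1e_w$ and $v=-Xg/\gamma$, so that $|v|\le c_1e_y$. Take
$$\phi=\sigma\gamma,\qquad \tau=\tau^0+g,\qquad \beta=v(\sigma+\gamma).$$
Then $e_w'\le e_w$, $e_\delta'=0$ and $e_y'\le e_y$. Relative to $P^0$, the probability $P(A=1,U=u\mid Z=z,L)$ changes by $uv(\sigma+\gamma)$ for $z=0$ and by $uv(\sigma-\gamma)$ for $z=1$. Moreover,
$$\sum_\sigma(1-\sigma\gamma)(\sigma+\gamma)=\sum_\sigma(1+\sigma\gamma)(\sigma-\gamma)=0 .$$
Hence the two conditional laws of $(Z,A,AU)$ average exactly to the one under $P^0$.

*Case $k=\delta$.* Put $\gamma=c_1\{1\wedge(e_\delta/X)\}$ and $v=g/\gamma$. Since $e_\delta\le e_y$, we have $1\wedge b_\delta=\{1\wedge(e_\delta/X)\}\{1\wedge(e_y/X)\}$, and so $|v|\le c_1\{1\wedge(e_y/X)\}$. Take
$$\delta=2X(1+\sigma\gamma),\qquad \tau=\tau^0+g-\sigma v .$$
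Then $e_w'=0$, $e_\delta'\le e_\delta$ and $e_y'\le4X(\gamma+|v|)\le e_y$. The averages of $\delta$ and $\delta\tau$ over $\sigma$ are $2X$ and $2X\tau^0$. Again the two conditional laws average to the one under $P^0$.

It remains to assign the signs. Divide the range of $V$ into $\nu$ intervals of equal length. Split each into two subintervals with equal integrals of $v$, and give these opposite signs. The $2^\nu$ choices form the family.

The function $h$, which is $0$ or $-\sigma v$, is bounded by one and integrates to zero on each of the $\nu$ intervals. This gives (a). When the $V_i$ lie in distinct intervals, their signs are independent and uniform, so the averaged conditional law of the sample equals that under $P^0$. The complementary event has probability at most $n^2/(2\nu)\le1/4$. This gives (b). ∎

We shall repeatedly use the fact that any law on a Euclidean space is the law of a Borel function of an atomless random variable.

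**Proof of Theorem 3.3.** Choose an admissible $(X,e)$ and an index $k$ with $E(1\wedge b_k)\ge\omega(1)/6$. Put $g=c_1^2(1\wedge b_k)$.

Let $V$ be uniform on $[0,1)$, let $J=\lfloor pV\rfloor+1$, and let $V'$ be the fractional part of $pV$. Take $L$ to be $1+V'$ times the $J$th coordinate vector. Realize $(X,e)$ as a function of $V'$. For each $s\in\{-1,1\}^p$, the regime $d_s=1\{s_J=1\}$ is linear.

Apply Lemma S5 with $\tau^0=0$ and $g_s=s_Jg$. If $s$ and $s'$ differ in one coordinate, then $\mathrm{TV}(Q_{g_s},Q_{g_{s'}})\le1/4$. For $k=0$, this holds because
$$E\{X^2(g_s-g_{s'})^2\}\le4c_1^4\epsilon_0^2/p=4c_1^4/n .$$

We now use Assouad's argument. The loss $\ell_s(\eta)=E[g\,1\{d_\eta\ne d_s\}]$ is a sum of $p$ terms, one for each value of $J$. The $j$th terms for $s_j=1$ and $s_j=-1$ add up to $Eg/p$. Pairing neighbouring $s$ shows that the average over $s$ of $E_{Q_{g_s}}\ell_s(\tilde\eta)$ is at least $3Eg/8$. Since $\ell_s\le Eg$, some law in one of the families has
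$$P\{\ell_s(\tilde\eta)\ge Eg/8\}\ge1/4 .$$
Every linear regime treats a union of at most $p$ intervals of values of $V$. Lemma S5(a) therefore gives $\mathrm{Reg}(\eta)\ge\ell_s(\eta)-4p/\nu$. Taking $\nu$ large proves the theorem with $k_0=c_1^2/96$. ∎

For the remaining lower bounds, $L$ is uniform on $[-1/2,1/2]^p$ and $V=L_1$. Let $\eta(u^*)$ be the parameter of the regime $1\{L_1\ge u^*\}$. For $0<r\le1/4$, we have $\|\eta(0)-\eta(-r)\|>r/2$.

**Lemma S6.** *If $|u^*|\le1/4$, Condition 3 holds at $\eta^*=\eta(u^*)$ with a constant depending only on $p$.*

**Proof.** The bound on $P(L\in\mathcal S_r)$ holds because $\|\tilde L\|$ is bounded. For the other bound, consider lines parallel to the first axis. If $\eta_1\le0$, the two regimes disagree on a length of at least $1/4$ on every line.

If $\eta_1>0$, put $w=\eta/\eta_1-\eta^*/\eta_1^*$. The length of disagreement is at least $|w^T\tilde L|\wedge(1/4)$. Its expectation is at least
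$$(1\wedge\|w\|)\inf_{\|w'\|=1}E\{|w'^T\tilde L|\wedge(1/4)\},$$
and the infimum is positive by compactness. Finally $\|w\|\ge\|\eta-\eta^*\|$, because projection onto the unit ball is a contraction. ∎

**Proof of Theorem 3.4.** *Step 1: the perturbation.* Let $r=r_n/4$. By Lemma S2, $\omega(r)\ge r_n^\alpha/4>r^\alpha$. Hence some $r$-admissible triple and some $k$ have $E\{I(1\wedge b_k)\}\ge r^\alpha/3$.

Round the positive values of $I(1\wedge b_k)$ down to powers of two and rescale. This gives a discrete variable $g$ with
$$0\le g\le c_1^2p^{-1/2}I(1\wedge b_k),\qquad Eg=2ar^\alpha,\qquad a=c_1^2/(12\sqrt p).$$
Place its positive levels in decreasing order on consecutive intervals of $L_1$, starting at $-r$. On each level set, including the zero set, realize the corresponding conditional law of $(X,e)$. Now $g$ vanishes outside $[-r,0]$ and is nonincreasing on it. Therefore
$$\int_{-r}^ug\ge2a(u+r)r^{\alpha-1}\qquad(-r\le u\le0). \tag{11}$$

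Put $\tau_\circ(u)=a\,\mathrm{sign}(u)|u|^{\alpha-1}$, $\;a'=a2^{-\alpha}/\alpha$ and $\varsigma=a'(r/2)^\alpha$. Let $J=[-r,-r+\varsigma]$. Apply Lemma S5 with $\tau^0=\tau_\circ+g1_J$, with the two perturbations $0$ and $g1_{J^c}$, and with $\nu$ so large that also $2/\nu\le a'\varsigma^\alpha$. This gives two families whose averaged laws are within total variation $1/4$:

- in the first, $\tau=\tau_\circ+g1_J$, and we set $u^*=0$;
- in the second, $\tau=\tau_\circ+g+h$ with $h$ supported on $(-r+\varsigma,0]$, and we set $u^*=-r$.

*Step 2: threshold regimes.* We claim that in both families
$$\Gamma(u):=\int_{u^*}^u\tau\ \ge\ a'|u-u^*|^\alpha\qquad(|u|\le1/2). \tag{12}$$

In the first family, $\tau_\circ$ contributes $a|u|^\alpha/\alpha\ge2a'|u|^\alpha$. The term $g1_J$ changes this only when $u\le-r/2$, and then by at most $\varsigma\le a'|u|^\alpha$.

In the second family, (11) gives
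$$\int_{-r}^u(\tau_\circ+g)\ge\begin{cases}a(|u|^\alpha-r^\alpha)/\alpha,&u<-r,\\ a(u+r)r^{\alpha-1},&-r\le u\le0,\\ ar^\alpha+au^\alpha/\alpha,&u>0.\end{cases}$$
Each expression is at least $2a'|u+r|^\alpha$. The term $h$ changes the integral only when $u+r>\varsigma$, and then by at most $a'\varsigma^\alpha$. This proves (12).

*Step 3: all linear regimes.* On a line parallel to the first axis, a linear regime treats $[u,1/2]$ or $[-1/2,u]$ for some $u$, up to a null set. In the first case, its loss relative to $\eta(u^*)$ is $\Gamma(u)$. In the second, the loss is
$$\Gamma(1/2)-\int_{-1/2}^u\tau=\Gamma(-1/2)+\int_u^{1/2}\tau .$$
For $u\le-r$ the integral on the left is nonpositive. For $u>-r$ the integral on the right is nonnegative. This is clear if $u\ge0$, and otherwise the integral is at least $\int_{1/4}^{1/2}\tau_\circ-2/\nu\ge0$. By (12), the loss in the second case is thus at least $a'4^{-\alpha}$.

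On every line, the loss is therefore at least $a'4^{-\alpha}$ times the $\alpha$th power of the length of disagreement. Jensen's inequality gives
$$S^*\{t;\eta(u^*)\}-S^*(t;\eta)\ge a'4^{-\alpha}P\{d_\eta\ne d_{\eta(u^*)}\}^\alpha .$$
By Lemma S6, $\eta^{opt}=\eta(u^*)$, and Conditions 3–4 hold with $c_0$ depending only on $(p,\alpha)$.

*Step 4: testing.* The optimal parameters of the two families are more than $r/2$ apart. Any test between the averaged laws has error probabilities summing to at least $3/4$. Hence some law has $\|\tilde\eta-\eta^{opt}\|\ge r/4$ with probability at least $3/8$. Condition 4 gives the regret bound on the same event. ∎

### S1.3 Correct specification and the examples

**Proof of Theorem 3.5.** The ratio $\zeta(r)/r$ is nonincreasing and $q(r)r^{\alpha-1}$ is nondecreasing. So the inequality defining $r_n^*$ holds for $r_n^*<r\le1$ and fails for $r<r_n^*$. Also $r_n^*>0$, because $q\le1$.

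*Upper bound.* Put $s=2r_n^*$. We may assume $s\le1$, and then $q(s)>0$. Suppose $r=\|\eta-\eta^{opt}\|\ge3s/c_0$. The set where $d_\eta\ne d_{\eta^{opt}}$ has probability at least $c_0r$. Removing $\{\delta<q(s)\}$ and $\mathcal S_{c_0^2r/3}$ leaves probability at least $c_0r/3$. By Condition 4\*, the integrand below is nonnegative, and
$$E\{\delta\tau(d_{\eta^{opt}}-d_\eta)\}\ge q(s)r^\alpha/K .$$
For $r\ge s$, Lemma S1, (4) and the Cauchy–Schwarz inequality on $\mathcal S_r$ give
$$E\sup_{\|\eta-\eta^{opt}\|\le r}\big|\mathbb P_n\{\hat\Psi(d_\eta-d_{\eta^{opt}})\}-E\{\delta\tau(d_\eta-d_{\eta^{opt}})\}\big|\le K\zeta(r)\le Kq(s)\,r\,s^{\alpha-1}.$$
For $2^k\ge3/c_0$, Markov's inequality now bounds the probability of $2^ks<\|\hat\eta_I-\eta^{opt}\|\le2^{k+1}s$ by $K2^{k(1-\alpha)}$. Summing over large $k$ proves the upper bound.

*Lower bound.* Let $r=r_n^*/8$ and $X=q(2|L_1|)$. On the strip $|L_1|\le r$, take
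$$e_0=(2rn)^{-1/2},\qquad e_w=1\wedge\frac{\epsilon_w}{\sqrt{2r}},\qquad e_y=1\wedge\frac{\epsilon_y}{\sqrt{2r}},\qquad e_\delta=0 .$$
Set $e=0$ elsewhere. On the strip,
$$e_0+e_we_y=\zeta(2r)/(2r)>q(2r)(2r)^{\alpha-1}.$$
Thus $b_k\ge(2r)^{\alpha-1}/2$ throughout the strip, either for $k=0$ or for $k=w$.

With $a=c_1^2/4$, apply Lemma S5 to $\tau^0(u)=a\,\mathrm{sign}(u)|u|^{\alpha-1}$ and the perturbations $0$ and $g(u)=2a(2r)^{\alpha-1}1\{|u|\le r\}$. Here $h=0$. The two families satisfy
$$\mathrm{sign}(u-u^*)\,\tau(u)\ge a2^{1-\alpha}|u-u^*|^{\alpha-1},$$
with $u^*=0$ and $u^*=-r$ respectively. This gives Condition 4\*, and Lemma S6 gives Condition 3. Step 4 of the preceding proof completes the argument. ∎

**Calculations for Section 4.** For $s\le r\le 1$, let $I$ indicate an event of probability $s$ on which $X\le q(s)$. On this event take $e_0=\epsilon_0/\sqrt s$ and $e_k=1\wedge(\epsilon_k/\sqrt s)$ for the other coordinates, and take $e=0$ elsewhere. Writing $e^{(s)}$ for this constant vector, we get
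$$\omega(r)\ge s\,[1\wedge b\{q(s),e^{(s)}\}]. \tag{13}$$
In Example 4.1, the lower bound in (3) is (13) with $s=r$. The upper bound is the Cauchy–Schwarz inequality.

In Example 4.2, write $X=V^{1/\kappa}/4$ with $V$ uniform on $[0,1]$, and put $\gamma=2\kappa/(\kappa+2)$. Since $b\le(e_0+e_w+e_\delta)/X$, we may bound $b$ using a single numerator of norm at most $K\epsilon$, where $\epsilon=n^{-1/2}+\epsilon_\delta$.

For $\kappa<2$, bound $1\wedge b$ by one on $\{V\le\epsilon^\gamma\}$ and use Cauchy–Schwarz elsewhere. This gives $\omega(r)\le K(r\wedge\epsilon^\gamma)$. Taking $s=r\wedge\epsilon^\gamma$ in (13) gives the reverse inequality.

For $\kappa>2$, we have $\|I/X\|\le Kr^{1/2-1/\kappa}$. Splitting at $V=\epsilon_y^\gamma$ also gives
$$Eb_\delta\le K\epsilon_\delta\epsilon_y^{\gamma(1/2-1/\kappa)}+K\epsilon_\delta\epsilon_y^{1-2\gamma/\kappa}=2K\epsilon_* .$$
These bounds, and (13) with $s=r$ and $s=r\wedge\epsilon_y^\gamma$, show that
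$$\omega(r)\asymp r\wedge\big[n^{-1/2}r^{1/2-1/\kappa}+\min\{\epsilon_\delta r^{1/2-1/\kappa},\epsilon_*\}\big].$$
Setting $r=1$ gives the first row of the table, and solving $\omega(r)=r^2$ gives the second. The third follows from $q(r)\asymp r^{1/\kappa}$ and $\zeta(r)\asymp\sqrt{r/n}$, which hold for every $\kappa>0$.
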